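\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrievability of tensor powers]{Universality of phase retrievability for tensor powers of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum channel is phase retrievable if it is injective on pure states, and we call it tensor-stable if all of its tensor powers are phase retrievable. In this paper we determine exactly which subsets of $[0,1]^d$ occur as the set of parameters where an affine family of finite dimensional channels fails to be tensor-stable. They are the countable unions of semialgebraic sets defined over one finitely generated subfield of $\R$. For families with rational coefficients they are the recursively enumerable unions of semialgebraic sets defined over $\Q$. In particular, in one fixed large dimension, every closed subset of $[0,1]$ is the set of $\lambda$ for which $(1-\lambda)\Phi_0+\lambda\Phi_1$ is tensor-stable, for suitable channels $\Phi_0$ and $\Phi_1$. There is also a fixed pair of channels for which tensor-stability at rational $\lambda$ is undecidable. Additionally, we show that every positive integer is the first failing power of a channel on $\C^{32}$, and we give a phase retrievable channel on $\C^4$ whose tensor square is not phase retrievable. The last example answers a question of Carmeli, Heinosaari, Schultz and Toigo.
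\end{abstract}

\maketitle

\section{Introduction}

Let $H_A$ and $H_B$ be finite dimensional complex Hilbert spaces. A quantum channel is a completely positive trace-preserving linear map $\Phi:B(H_A)\to B(H_B)$. Liu and Han \cite{LH} call $\Phi$ {\it phase retrievable} if some positive operator valued measure (POVM) on the output determines every pure input state. They showed \cite[Proposition 1.4]{LH} that this is equivalent to the implication
$$
\Phi(xx^*)=\Phi(yy^*)\ \Longrightarrow\ xx^*=yy^*,
$$
which is the form used below. They also characterized the phase retrievable channels of Choi rank two, and gave a necessary condition for every Choi rank in terms of a joint spectrum of the Kraus operators. We refer to \cite{CI, HL, LHN} for later developments. We say that $\Phi$ is {\it strictly phase retrievable} if $\Phi(\rho)=\Phi(xx^*)$ and $\rho\geq0$ imply $\rho=xx^*$.

When each of $k$ particles passes through $\Phi$, their joint state passes through $\Phi^{\otimes k}$. The joint state may be entangled, and then the individual particles are in mixed states, which $\Phi$ need not distinguish. This leads to the following definition.

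\begin{defi}
A quantum channel $\Phi$ is called {\it tensor-stable} if $\Phi^{\otimes k}$ is phase retrievable for every $k\geq1$.
\end{defi}

The name is borrowed from the theory of positive maps \cite{MRW}. The purpose of this paper is to determine how complicated the set of tensor-stable channels is. We begin with the notation and the background.

\medskip
Notations:
\begin{itemize}
\item $M_n=B(\C^n)$ -- the complex $n\times n$ matrices. A channel on $\C^n$ maps $M_n$ to $M_n$.
\item $Z^T$, $\overline Z$, $Z^*$ -- the transpose, the entrywise conjugate and the adjoint of $Z$.
\item $xy^*$ -- a rank-one operator. The symbol $\otimes$ is reserved for tensor products, and tensor factors are reordered without comment.
\item $x\sim y$ -- the nonzero vectors $x$ and $y$ are proportional.
\end{itemize}

\subsection{Phase Retrievable Frames and Tensor Products}

A frame $\{f_j\}$ is phase retrievable if the numbers $|\langle x,f_j\rangle|$ determine $xx^*$. Tensor products of such frames are again phase retrievable (c.f. \cite{FKAE}). The usual slicing argument (c.f. \cite[Section 3]{DMR}) gives a little more.

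\begin{prop}\label{prop-frame}
Suppose that the range of $\Phi^*$ contains the operators $f_jf_j^*$ for a phase retrievable frame $\{f_j\}$. Then $\Phi\otimes\Psi$ is phase retrievable for every phase retrievable channel $\Psi$. In particular, $\Phi$ is tensor-stable.
\end{prop}

\begin{proof}
Let $\Delta=xx^*-yy^*\in\ker(\Phi\otimes\Psi)$. Each compression $(f_j\otimes I)^*\Delta(f_j\otimes I)$ has the form $uu^*-vv^*$ and lies in $\ker\Psi$, so it is zero. Hence, for every vector $g$, the compression $(I\otimes g)^*\Delta(I\otimes g)$ has the same form and is orthogonal to all the $f_jf_j^*$. So it is zero as well. Since the operators $gg^*$ span all operators, $\Delta=0$.
\end{proof}

Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} asked whether the product of two arbitrary POVMs that determine pure states again determines pure states. They proved this when one POVM determines all states, and when one system has dimension at most three. They obtained the same results for determination among all states. Their question is equivalent to the corresponding one for channels. Indeed, two linear maps with the same kernel factor through each other, and so
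\begin{equation}\label{eq-kernel}
\ker(\Phi_1\otimes\cdots\otimes\Phi_k)\ \text{ depends only on }\ \ker\Phi_1,\dots,\ker\Phi_k .
\end{equation}
A POVM is a channel with diagonal output, and if a POVM $\{F_j\}$ spans $B(H_B)$, then the POVM $\{\Phi^*(F_j)\}$ has the same kernel as $\Phi$.

The closest earlier work concerns the weaker condition that the kernel contains no rank-one operator. Davidson, Marcoux and Radjavi \cite{DMR} showed that this condition on a linear map is not preserved by tensor products. The same phenomenon underlies the superactivation of zero-error capacity \cite{CCH, Duan, SS}. Shirokov \cite{Shirokov} constructed channels whose zero-error quantum capacity appears only after arbitrarily many uses. For positivity, van der Eyden, Netzer and De las Cuevas \cite{END} proved undecidability when the tensor powers are tested on one prescribed sequence of states. In our problem no states are prescribed, and the main difficulty is to control all entangled inputs in all tensor powers.

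\subsection{Semialgebraic Sets}

A subset of $\R^d$ is {\it semialgebraic over} a subfield $\mathbb K\subset\R$ if it is a finite Boolean combination of sets $\{P\geq0\}$, where the polynomials $P$ have coefficients in $\mathbb K$. We use Tarski's theorem (c.f. \cite{BPR}): a set defined by a first-order formula in the ordered field $\R$ with coefficients in $\mathbb K$ is semialgebraic over $\mathbb K$, and for $\mathbb K=\Q$ such a description can be computed from the formula. We call a set an {\it effective union} if it is the union of a recursively enumerable family of semialgebraic sets over $\Q$, that is, of a family whose descriptions are listed by an algorithm.

\subsection{Main Results}

\begin{defi}
An {\it affine family} is a family of quantum channels
$$
\Phi_\lambda=\Psi_0+\lambda_1\Psi_1+\cdots+\lambda_d\Psi_d,\qquad\lambda\in[0,1]^d,
$$
where the $\Psi_i$ are fixed linear maps between two matrix algebras. It is {\it rational} if the Choi matrices of the $\Psi_i$ have entries in $\Q+i\Q$. Its {\it failure set} is the set of $\lambda\in[0,1]^d$ for which $\Phi_\lambda$ is not tensor-stable.
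\end{defi}

Tarski's theorem places an evident restriction on failure sets. Our main theorem says that there is no other.

\begin{theo}\label{main}
Let $F\subset[0,1]^d$.

(i) $F$ is the failure set of an affine family if and only if $F$ is a countable union of sets that are all semialgebraic over one finitely generated subfield of $\R$.

(ii) $F$ is the failure set of a rational affine family if and only if $F$ is an effective union.

Moreover, for any given $K\geq1$, the family can be chosen to consist of unital channels on some $\C^n$ such that $\Phi_\lambda^{\otimes k}$ is strictly phase retrievable whenever $k\leq K$ or $\lambda\notin F$. In (i), the dimension $n$ depends only on $d$, $K$ and the number of generators of the field.
\end{theo}

\begin{coro}\label{coro-main}
Each of the following holds with every $\Phi_\lambda$ strictly phase retrievable.

(i) For every $d$ there is an $n$ such that every closed subset of $[0,1]^d$ equals $\{\lambda:\Phi_\lambda\text{ is tensor-stable}\}$ for some affine family of channels on $\C^n$.

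(ii) There are two channels $\Phi_0,\Phi_1$ with rational Choi matrices for which no algorithm decides, given a rational $\lambda\in[0,1]$, whether $\Phi_\lambda=(1-\lambda)\Phi_0+\lambda\Phi_1$ is tensor-stable.

(iii) There are two channels $\Phi_0,\Phi_1$ with rational Choi matrices for which $\Phi_\lambda=(1-\lambda)\Phi_0+\lambda\Phi_1$ is tensor-stable if and only if $\lambda\in[0,1]$ is transcendental.
\end{coro}

Thus, in contrast with frames, the tensor-stable channels in a suitable fixed dimension cannot be described by finitely many spectral, rank or polynomial conditions on their Kraus operators. The dimensions given by the proof are large, and we have not tried to reduce them.

In section 2 we characterize the phase retrievable tensor powers of a class of two-block channels. This gives a negative answer to the question of \cite{CHST} in dimension four, and channels on $\C^{32}$ with any prescribed first failing power. In section 3 we prove a rigidity lemma for multiaffine polynomials. We use it to construct channels whose first failing power is the shortest period of a given system of real quadratic relations. In section 4 we encode computations by such relations and prove Theorem \ref{main}.

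\section{Characterization of phase retrievable powers of two-block channels}

We first treat channels whose tensor powers are governed by a single equation for a rank-one matrix. Then we show that this equation can simulate a finite system of equations.

\subsection{The Case of One Equation}

A linear map $\Theta:M_N\to M_N$ is an {\it admissible involution} if
$$
\Theta^2=\id,\qquad\Theta(\overline Z)=\overline{\Theta(Z)},\qquad\Theta(Z^T)=\Theta(Z)^T .
$$
Let $H=H_0\oplus H_1$ with $H_0=H_1=\C^N$, and write $\rho\in B(H)$ in blocks $\rho_{st}$. Define
$$
\Xi(\rho)=\begin{pmatrix}\rho_{00}&\Theta(\rho_{01})-\rho_{10}^T\\ \Theta(\rho_{10})-\rho_{01}^T&\rho_{11}\end{pmatrix},
\qquad
\Phi_\Theta(\rho)=(1-\varepsilon)\frac{\tr\rho}{2N}\,I+\varepsilon\,\Xi(\rho).
$$
The map $\Xi$ is unital and preserves traces and adjoints. The Choi matrix of $\rho\mapsto(\tr\rho)I$ is the identity. Hence $\Phi_\Theta$ is a unital quantum channel for all small $\varepsilon>0$, and we fix such a rational $\varepsilon$. If $\Theta$ ranges over a compact set, one $\varepsilon$ serves for the whole set.

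Taking traces shows that $\ker\Phi_\Theta=\ker\Xi$. Put
$$
\Lambda_0(\rho)=\rho_{00},\qquad\Lambda_1(\rho)=\rho_{11},\qquad\Lambda_2(\rho)=\Theta(\rho_{01})-\rho_{10}^T .
$$
The lower left block of $\Xi(\rho)$ equals $-\Theta(\Lambda_2(\rho)^T)$. Therefore, by \eqref{eq-kernel},
\begin{equation}\label{eq-ker}
\ker\Phi_\Theta^{\otimes k}=\bigcap_{i_1,\dots,i_k\in\{0,1,2\}}\ker(\Lambda_{i_1}\otimes\cdots\otimes\Lambda_{i_k}).
\end{equation}

\begin{theo}\label{thm-block}
Let $\Theta$ be an admissible involution and $k\geq1$. Then the following are equivalent:

(i) $\Phi_\Theta^{\otimes k}$ is strictly phase retrievable.

(ii) $\Phi_\Theta^{\otimes k}$ is phase retrievable.

(iii) For $1\leq j\leq k$, no rank-one matrix $Z\in M_N^{\otimes j}$ satisfies $\Theta^{\otimes j}(Z)=\overline Z$.
\end{theo}

\begin{proof}
Clearly (i) implies (ii).

$(ii)\Rightarrow(iii)$: Suppose that $Z=uv^*\neq0$ satisfies $\Theta^{\otimes j}(Z)=\overline Z$ with $j\leq k$. Regard $u$ as a vector in $H_0^{\otimes j}$ and $v$ as a vector in $H_1^{\otimes j}$. Let $c=1$ if $j$ is odd and $c=i$ if $j$ is even, and put $x_\pm=cu\pm v$. Then
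$$
\Delta=x_+x_+^*-x_-x_-^*=2(c\,uv^*+\bar c\,vu^*)\neq0 .
$$
Every product of $j$ of the maps $\Lambda_i$ that contains $\Lambda_0$ or $\Lambda_1$ annihilates $\Delta$, and
$$
\Lambda_2^{\otimes j}(\Delta)=2c\,\Theta^{\otimes j}(Z)+2(-1)^j\bar c\,(Z^*)^T=2\big(c+(-1)^j\bar c\big)\overline Z=0 .
$$
So $\Phi_\Theta^{\otimes j}$ is not phase retrievable. Tensoring $x_\pm$ with a fixed nonzero vector gives the same conclusion for $\Phi_\Theta^{\otimes k}$.

$(iii)\Rightarrow(i)$: Suppose that $\rho\geq0$ and that $\Delta=\rho-xx^*$ is a nonzero element of $\ker\Phi_\Theta^{\otimes k}$. Decompose $H^{\otimes k}$ into the subspaces $H_{s_1}\otimes\cdots\otimes H_{s_k}$, $s\in\{0,1\}^k$, and let $\Sigma=\{s:x_s\neq0\}$. By \eqref{eq-ker} we have $\rho_{ss}=x_sx_s^*$ for all $s$. Write $\rho=WW^*$, and let $W_s$ be the block rows of $W$. Then $W_sW_s^*=x_sx_s^*$. Hence $W_s=0$ for $s\notin\Sigma$, and $W_s=x_sw_s^*$ with a unit vector $w_s$ for $s\in\Sigma$. It follows that
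$$
\Delta_{st}=(w_s^*w_t-1)\,x_sx_t^*\quad(s,t\in\Sigma),
$$
and all other blocks of $\Delta$ vanish.

Since $\Delta\neq0$, the vectors $w_s$ are not all equal. Choose $s,t\in\Sigma$ with $w_s\neq w_t$ such that the set $D=\{i:s_i\neq t_i\}$ has the smallest possible size $j$. Then $Y=\Delta_{st}$ has rank one. Moreover, $s$ and $t$ are the only elements of $\Sigma$ that agree with $s$ outside $D$. Indeed, any other such $r$ would differ from each of $s$ and $t$ in fewer than $j$ places, which would give $w_s=w_r=w_t$.

Apply to $\Delta$ the product with factor $\Lambda_2$ for $i\in D$ and factor $\Lambda_{s_i}$ for $i\notin D$. Let $\tau$ denote transposition on $M_N$. We get
\begin{equation}\label{eq-sum}
\sum_r L_r(\Delta_{rr'})=0 .
\end{equation}
Here $r$ runs over the strings that agree with $s$ outside $D$, and $r'$ is $r$ with its entries in $D$ changed. The map $L_r$ is a tensor product whose $i$-th factor is $\id$ for $i\notin D$, and for $i\in D$ is $\Theta$ if $r_i=0$ and $-\tau$ if $r_i=1$. Only $r=s$ and $r=t$ contribute, so $L_s(Y)+L_t(Y^*)=0$. Since $L_t^2=\id$ and $\Theta\tau=\tau\Theta$, applying $L_t$ gives
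$$
\big((-\tau\Theta)^{\otimes D}\otimes\id\big)(Y)=-Y^* .
$$

Choose a vector $\eta$ in the product of the factors outside $D$ such that $(I\otimes\eta)^*x_s$ and $(I\otimes\eta)^*x_t$ are both nonzero. This only requires avoiding two proper subspaces. Then $Z=(I\otimes\eta)^*Y(I\otimes\eta)$ has rank one and $(\tau\Theta)^{\otimes j}(Z)=\pm Z^*$, that is, $\Theta^{\otimes j}(Z)=\pm\overline Z$. Thus either $Z$ or $iZ$ violates (iii).
\end{proof}

\begin{exam}\label{exam-four}
There is a strictly phase retrievable channel on $\C^4$ whose tensor square is not phase retrievable.
\end{exam}

\begin{proof}
Let $N=2$, $E=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\Theta(Z)=EZE^T$. The solutions of $\Theta(Z)=\overline Z$ are the matrices $\left(\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right)$, and none of them has rank one. On the other hand, $E\otimes E$ fixes $\omega=e_1\otimes e_2-e_2\otimes e_1$, so $\Theta^{\otimes2}$ fixes the real rank-one matrix $\omega\omega^T$. Now apply Theorem \ref{thm-block}.
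\end{proof}

This answers the question of \cite{CHST} negatively, both for determination among pure states and for determination among all states. By the results of \cite{CHST} the dimension is minimal. Spaces of $2\times2$ block matrices with linked blocks were used for the rank-one problem in \cite{DMR, SS}.

\subsection{The General Case}

If $G$ is an operator on $\R^p\otimes\R^p$, we let $G^{\otimes j}$ act on $(\R^p)^{\otimes j}\otimes(\R^p)^{\otimes j}$, with the $v$-th copy of $G$ acting on the $v$-th factor of each half.

\begin{defi}
Let $G_1,\dots,G_m$ be invertible operators on $\R^p\otimes\R^p$. A {\it fixed tensor of order $j$} is a nonzero real tensor $\psi\in(\R^p)^{\otimes j}$ such that $G_i^{\otimes j}(\psi\otimes\psi)=\psi\otimes\psi$ for $i=1,\dots,m$.
\end{defi}

We need two technical lemmas. The first one reduces the number of operators to two. Put $G_0=I$ and $V=\R^{m+1}\otimes\R^p$, where the standard basis $\{e_c\}$ of $\R^{m+1}$ is indexed by $\Z_{m+1}$. Define invertible operators on $V\otimes V$ by
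\begin{align*}
\Gamma_1\big((e_c\otimes e_{c'})\otimes(\xi\otimes\zeta)\big)&=(e_{c'}\otimes e_{c-c'})\otimes(\zeta\otimes\xi),\\
\Gamma_2\big((e_c\otimes e_{c'})\otimes(\xi\otimes\zeta)\big)&=(e_{c+1}\otimes e_{c'})\otimes G_c(\xi\otimes\zeta).
\end{align*}

\begin{lem}\label{lem-two}
If $\psi$ is a fixed tensor of order $j$ and $u=\sum_ce_c^{\otimes j}\otimes\psi$, then $\Gamma_1^{\otimes j}$ and $\Gamma_2^{\otimes j}$ fix $u\otimes u$. Conversely, if $u,v\in V^{\otimes j}$ are nonzero and $u\otimes v$ is an eigenvector of both $\Gamma_1^{\otimes j}$ and $\Gamma_2^{\otimes j}$, then there is a fixed tensor of order $j$.
\end{lem}

\begin{proof}
The first statement is immediate. For the converse, let $u_c,v_c\in(\R^p)^{\otimes j}$, $c\in\Z_{m+1}^j$, be the components of $u$ and $v$. There are $\alpha,\beta\neq0$ such that, for all strings $c$ and $c'$,
\begin{align}
v_{c'}\otimes u_c&=\alpha\,u_{c'}\otimes v_{c-c'},\label{eq-g1}\\
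(G_{c_1}\otimes\cdots\otimes G_{c_j})(u_c\otimes v_{c'})&=\beta\,u_{c+(1,\dots,1)}\otimes v_{c'}.\label{eq-g2}
\end{align}
By \eqref{eq-g1}, $v_{c'}\neq0$ implies $u_{c'}\neq0$. Taking such a $c'$ and $c=c'$, we get $v_0\neq0$, and hence $u_0\neq0$. Taking $c=c'=0$ gives $v_0\sim u_0$ and $\alpha=1$. After rescaling $v$ we may put $\psi=u_0=v_0$. Now $c'=0$ gives $u_c=v_c$ for all $c$, and then $c=c'$ shows that every nonzero $u_c$ equals $\psi$.

Apply \eqref{eq-g2} with $c'=0$ and $c=(i,\dots,i)$, successively for $i=0,1,\dots,m$. We find that $u_c\neq0$ for all constant strings $c$, and that $G_i^{\otimes j}(\psi\otimes\psi)=\beta\,\psi\otimes\psi$. The case $i=0$ gives $\beta=1$.
\end{proof}

The second lemma will ensure that all tensor factors use the same operator at the same time. Let $A=\{0,1,2,3\}$, and write $ab$ for $(a,b)\in A\times A$. Define an involution $\pi(a,b)=(f(a,b),g(a,b))$ of $A\times A$ by the row $\pi$ of the following table. The other two rows list the maps
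$$
R(a,b)=\big(a,\,g(a,b)\big),\qquad S(a,b)=\big(f(a,b),\,g(a,g(a,b))\big).
$$
$$
\setlength{\arraycolsep}{4pt}
\begin{array}{c|cccc|cccc|cccc|cccc}
 &00&01&02&03&10&11&12&13&20&21&22&23&30&31&32&33\\ \hline
\pi&11&20&10&30&02&00&23&31&01&32&33&12&03&13&21&22\\
R&01&00&00&00&12&10&13&11&21&22&23&22&33&33&31&32\\
S&10&21&11&31&03&02&21&30&02&33&32&13&02&12&23&21
\end{array}
$$
Note that $\pi$ commutes with the exchange $ab\mapsto ba$. All three maps act coordinatewise on $A^j\times A^j$.

\begin{lem}\label{lem-sync}
If $X,Y\subset A^j$ are nonempty and $\pi(X\times Y)\subset X\times Y$, then $X$ and $Y$ contain all four constant strings.
\end{lem}

\begin{proof}
Since $f(X\times Y)\subset X$ and $g(X\times Y)\subset Y$, both $R$ and $S$ map $X\times Y$ into itself. The table gives the successive images
\begin{align*}
A\times A&\xrightarrow{\,S^5\,}\{02,11,21,33\}\xrightarrow{\,R^2\,}\{01,12,23,31\}\xrightarrow{\,S\,}\{12,13,21\}\\
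&\xrightarrow{\,R\,}\{11,13,22\}\xrightarrow{\,S^5\,}\{02,11\}\xrightarrow{\,R^2\,}\{01,12\}\xrightarrow{\,S\,}\{21\}.
\end{align*}
In the language of automata, this composition is a synchronizing word. Applying it to any element of $X\times Y$, we see that the constant string $2$ is in $X$ and the constant string $1$ is in $Y$. The remaining constant strings come from $\pi(21)=32$, $\pi(31)=13$ and $\pi(11)=00$, in this order.
\end{proof}

\begin{theo}\label{thm-gates}
Let $G_1,\dots,G_m$ be invertible operators on $\R^p\otimes\R^p$, and let $N=4(m+1)p$. There is an admissible involution $\Theta$ of $M_N$ such that, for every $j$, the following are equivalent:

(i) There is a fixed tensor of order $j$.

(ii) $\Theta^{\otimes j}$ fixes a real rank-one matrix.

(iii) $\Theta^{\otimes j}(Z)=\overline Z$ for some rank-one matrix $Z$.

Moreover, $\Theta$ is an affine function, with rational coefficients, of the entries of the $G_i$ and the $G_i^{-1}$.
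\end{theo}

\begin{proof}
Let $J$ be the flip on $V\otimes V$. Define operators $\Gamma_{ab}$ on $V\otimes V$ by
\begin{align*}
\Gamma_{01}&=\Gamma_1,&\Gamma_{20}&=\Gamma_1^{-1},&\Gamma_{10}&=J\Gamma_1J,&\Gamma_{02}&=J\Gamma_1^{-1}J,\\
\Gamma_{23}&=\Gamma_2,&\Gamma_{12}&=\Gamma_2^{-1},&\Gamma_{32}&=J\Gamma_2J,&\Gamma_{21}&=J\Gamma_2^{-1}J,
\end{align*}
and $\Gamma_{ab}=I$ for the other eight pairs. Identify $\R^N$ with $\R^A\otimes V$. Identify $\C^N\otimes\C^N$ with $M_N$ through $x\otimes y\mapsto xy^T$, so that the flip becomes transposition. Let $\Theta$ be the complex linear map given by
$$
\Theta\big((e_a\otimes e_b)\otimes\zeta\big)=(e_{f(a,b)}\otimes e_{g(a,b)})\otimes\Gamma_{ab}\zeta,\qquad\zeta\in V\otimes V .
$$
It has real coefficients. It is an involution because $\Gamma_{\pi(ab)}=\Gamma_{ab}^{-1}$, and it commutes with the flip because $\pi$ commutes with the exchange and $\Gamma_{ba}=J\Gamma_{ab}J$. The last statement of the theorem is clear from the definition.

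$(i)\Rightarrow(ii)$: Take $u$ as in the first part of Lemma \ref{lem-two}. Every $\Gamma_{ab}^{\otimes j}$ fixes $u\otimes u$. Hence $\Theta^{\otimes j}$ fixes $x\otimes x$, where $x=\sum_{a\in A}e_a^{\otimes j}\otimes u$.

The implication $(ii)\Rightarrow(iii)$ is trivial.

$(iii)\Rightarrow(i)$: Let $Z=x\otimes y$, and let $x_a,y_b$ be the components of $x,y$ for $a,b\in A^j$. The equation for $Z$ reads
\begin{equation}\label{eq-cells}
(\Gamma_{a_1b_1}\otimes\cdots\otimes\Gamma_{a_jb_j})(x_a\otimes y_b)=\overline{x_{f(a,b)}}\otimes\overline{y_{g(a,b)}} .
\end{equation}
The operators on the left are invertible. So Lemma \ref{lem-sync} applies to $X=\{a:x_a\neq0\}$ and $Y=\{b:y_b\neq0\}$. Thus the components $x_0,\dots,x_3$ and $y_0,\dots,y_3$ at the constant strings are nonzero. For the constant pairs $00$, $03$, $13$ and $22$, equation \eqref{eq-cells} gives
\begin{align*}
x_1&\sim\overline{x_0},&x_3&\sim\overline{x_0},&x_3&\sim\overline{x_1},&x_3&\sim\overline{x_2},\\
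y_1&\sim\overline{y_0},&y_0&\sim\overline{y_3},&y_1&\sim\overline{y_3},&y_3&\sim\overline{y_2}.
\end{align*}
It follows that $x_0\sim\overline{x_0}$ and $y_0\sim\overline{y_0}$. Hence $x_0,\dots,x_3$ are multiples of one real vector $u$, and $y_0,\dots,y_3$ are multiples of one real vector $v$. For the constant pairs $01$ and $23$, equation \eqref{eq-cells} now says that $u\otimes v$ is an eigenvector of $\Gamma_1^{\otimes j}$ and of $\Gamma_2^{\otimes j}$. Lemma \ref{lem-two} completes the proof.
\end{proof}

\begin{coro}\label{coro-32}
For every $\ell\geq1$ there is a channel $\Phi$ on $\C^{32}$, with a rational Choi matrix, such that $\Phi^{\otimes k}$ is phase retrievable if and only if $k<\ell$.
\end{coro}

\begin{proof}
Take $m=1$, $p=2$ and $G_1=D\otimes I$ with $D=\operatorname{diag}(2^{1-\ell},2)$. The eigenvalues of $D^{\otimes j}$ are $2^{j-a\ell}$ for $0\leq a\leq j$. So a fixed tensor of order $j$ exists if and only if $\ell$ divides $j$. Apply Theorems \ref{thm-block} and \ref{thm-gates}.
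\end{proof}

\section{Quantum Channels from Quadratic Relations}

In this section we choose the operators $G_i$ so that every fixed tensor arranges its tensor factors into cycles and attaches a real line to each factor. The lines will be subject to relations of the following kind.

\begin{defi}
A {\it quadratic system} on $\R^q$ is a pair $(\mathcal A,\mathcal B)$ of finite lists of real bilinear forms on $\R^q$. A {\it cycle of length $\ell\geq1$} is a sequence of nonzero vectors $\varphi_1,\dots,\varphi_\ell\in\R^q$ such that, with $\varphi_{\ell+1}=\varphi_1$,
$$
A(\varphi_v,\varphi_v)=0,\qquad B(\varphi_v,\varphi_{v+1})=0\qquad(A\in\mathcal A,\ B\in\mathcal B,\ 1\leq v\leq\ell).
$$
\end{defi}

\subsection{Multiaffine Polynomials}

A real polynomial is {\it multiaffine} if it has degree at most one in each variable. Let $f$ be a polynomial in $z=(z_1,\dots,z_M)$ and possibly in other variables. For $c\in\R^M$ write $\partial_c=\sum_ic_i\partial_{z_i}$, and put
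$$
E_z(f)=\{c\in\R^M:\partial_cf=0\}^\perp .
$$
Equivalently, $E_z(f)$ is the span of the values of the gradient $\nabla_zf$ at all real points. We use three elementary facts.

\begin{itemize}
\item[(E1)] The polynomial $f$ depends on $z$ only through the linear forms $\langle\eta,z\rangle$ with $\eta\in E_z(f)$. This holds because $f$ is invariant under translations by $E_z(f)^\perp$.
\item[(E2)] A bilinear form with matrix $(C_{il})$ vanishes on $E_z(f)\times E_z(f)$ if and only if $\sum_{i,l}C_{il}\,\partial_{z_i}f\otimes\partial_{z_l}f=0$. This follows by evaluating the two tensor factors at two independent points.
\item[(E3)] If $f\neq0$ is multiaffine and homogeneous of degree $j$ in $z$, then $\dim E_z(f)\geq j$. Indeed, suppose that $z_1\cdots z_j$ occurs in $f$. After setting $z_{j+1}=\cdots=z_M=0$, we see that $\partial_{z_1}f,\dots,\partial_{z_j}f$ are linearly independent.
\end{itemize}

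The next lemma is the source of the combinatorial structure. Its hypothesis is that the exponents of a polynomial supply directions in which the same polynomial is constant.

\begin{lem}\label{lem-match}
Let $f\neq0$ be a multiaffine polynomial that is homogeneous of degree $j$ in $z=(s_1,\dots,s_j,t_1,\dots,t_j)$ and may involve other variables. Let $\kappa\in\R^{2j}$ have entry $3$ at each $s_v$ and entry $2$ at each $t_v$. Then the following are equivalent:

(i) $\partial_{5a-\kappa}f=0$ whenever $a\in\{0,1\}^{2j}$ is the $z$-exponent of a monomial of $f$.

(ii) $f=h\prod_{v=1}^j(s_v+t_{\sigma(v)})$, where $\sigma$ is a permutation and $h$ does not involve $z$.
\end{lem}

\begin{proof}
If (ii) holds, then the entries of $5a-\kappa$ at $s_v$ and $t_{\sigma(v)}$ add up to zero for every $v$. This gives (i).

Assume (i), and let $E=E_z(f)$. Write $\eta*c$ for the coordinatewise product. If $\eta\in E$, then $\langle\eta,a\rangle=\frac15\langle\eta,\kappa\rangle$ for every exponent $a$ of $f$. Thus the Euler operator $\mathcal E_\eta=\sum_i\eta_iz_i\partial_{z_i}$ satisfies
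\begin{equation}\label{eq-euler}
\mathcal E_\eta f=\tfrac15\langle\eta,\kappa\rangle f .
\end{equation}
Since $\partial_c\mathcal E_\eta-\mathcal E_\eta\partial_c=\partial_{\eta*c}$, it follows that $\eta*c\in E^\perp$ whenever $c\in E^\perp$. For $\eta'\in E$ we then have $\langle\eta*\eta',c\rangle=\langle\eta',\eta*c\rangle=0$. So $E$ is closed under coordinatewise products.

By Lagrange interpolation, $E$ therefore contains the indicator vector of every nonzero level set of each of its elements. Hence $E$ is spanned by the indicator vectors of disjoint nonempty sets $\Omega_1,\dots,\Omega_r$ of variables, namely the minimal nonempty sets whose indicator vectors lie in $E$. By (E1), $f$ depends on $z$ only through the sums $\zeta_l=\sum_{i\in\Omega_l}z_i$. Since $f$ is multiaffine, its degree in each $\zeta_l$ is at most one.

By \eqref{eq-euler}, $f$ is homogeneous in $\zeta_l$ of the positive degree $\frac15\sum_{i\in\Omega_l}\kappa_i$. This degree must be one. Therefore $\Omega_l$ consists of exactly one variable $s_v$ and exactly one variable $t_w$, and $f=h\,\zeta_1\cdots\zeta_r$. Comparing degrees gives $r=j$, which proves (ii).
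\end{proof}

\subsection{Construction of the Channels}

Let $\lambda\in[0,1]^d$. We call a family $(\mathcal A,\mathcal B_\lambda)$ of quadratic systems {\it elementary} if the forms in $\mathcal A$ are rational and every form in the list $\mathcal B_\lambda$ can be written as
\begin{equation}\label{eq-elem}
B_\lambda(\varphi,\varphi')=B(\varphi,\varphi')+\langle b(\lambda),\varphi\rangle\,\varphi'_\alpha .
\end{equation}
Here $B$ is a rational bilinear form, $b$ is an affine map with rational coefficients, and $\alpha$ is a coordinate index. All three may depend on the position in the list.

\begin{theo}\label{thm-cycles}
For every quadratic system there is a unital quantum channel $\Phi$ such that, for every $k\geq1$, the following are equivalent:

(i) $\Phi^{\otimes k}$ is strictly phase retrievable.

(ii) $\Phi^{\otimes k}$ is phase retrievable.

(iii) The system has no cycle of length at most $k$.

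For an elementary family of systems, the channels can be chosen to form a rational affine family.
\end{theo}

\begin{proof}
Let $\mathcal P\cong\R^p$, $p=2^{2q+2}$, be the space of multiaffine polynomials in the variables $s$, $t$, $x=(x_1,\dots,x_q)$ and $y=(y_1,\dots,y_q)$, with its monomial basis. Then $\mathcal P^{\otimes j}$ is the space of multiaffine polynomials in $j$ copies $s_v,t_v,x_v,y_v$ of these variables, where $x_v=(x_{v\alpha})_\alpha$ and $y_v=(y_{v\alpha})_\alpha$. For each single variable $z$, the operator $\partial_z$ has square zero, and $N_z=z\partial_z$ is a diagonal projection.

Let $\mathcal C$ be the list of the bilinear forms on $\R^q\oplus\R^q$ whose values at $\big((\varphi,\varphi'),(\chi,\chi')\big)$ are
\begin{equation}\label{eq-forms}
\varphi_\alpha\chi_\beta-\varphi_\beta\chi_\alpha\ \ (\alpha<\beta),\qquad A(\varphi,\chi)\ \ (A\in\mathcal A),\qquad B(\varphi,\chi')\ \ (B\in\mathcal B).
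\end{equation}
We index the coordinates of the first summand $\R^q$ by the variables $x_\alpha$ and those of the second by the variables $y_\alpha$. Consider the following operators on $\mathcal P\otimes\mathcal P$:
\begin{align*}
D_1&=(N_s+N_t-1)\otimes I,\\
D_2&=\Big(\sum_\alpha(N_{x_\alpha}+N_{y_\alpha})-1\Big)\otimes I,\\
D_3&=\partial_s\otimes(5N_s-3)+\partial_t\otimes(5N_t-2),\\
D_{4,\alpha}&=\partial_{y_\alpha}\otimes N_s-\partial_{x_\alpha}\otimes(1-N_t)&&(1\leq\alpha\leq q),\\
D_{5,C}&=\sum_{z,z'}C_{zz'}\,\partial_z\otimes N_s\partial_{z'}&&(C\in\mathcal C).
\end{align*}
The first two are diagonal with integer entries. Each of the others is a sum of commuting operators of square zero, and so is nilpotent. Let $G_1,\dots,G_m$ be the operators
$$
2^{D_1},\quad2^{D_2},\quad\exp D_3,\quad\exp D_{4,\alpha},\quad\exp D_{5,C}.
$$
For each $D$ above, let $\widehat D$ be the sum of its $j$ copies acting on $\mathcal P^{\otimes j}\otimes\mathcal P^{\otimes j}$. The $j$-th tensor power of the corresponding $G_i$ is $2^{\widehat D}$ or $\exp\widehat D$. Since $\widehat D$ is real diagonal or nilpotent, the fixed space of this power is $\ker\widehat D$. Thus $\psi\neq0$ is a fixed tensor if and only if
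\begin{equation}\label{eq-inf}
\widehat D(\psi\otimes\psi)=0\quad\text{for every }D\text{ in the list.}
\end{equation}

\smallskip
{\it Step 1: the meaning of the equations.} For $D_1$ and $D_2$, equation \eqref{eq-inf} says that $\psi$ is homogeneous of degree $j$ in the variables $(s,t)$ and also in the variables $(x,y)$. For $D_3$, expand the second factor $\psi$ into monomials. The equation becomes condition (i) of Lemma \ref{lem-match}. So these three equations hold if and only if
$$
\psi=h\,M,\qquad M=\prod_{v=1}^j(s_v+t_{\sigma(v)}),
$$
where $\sigma$ is a permutation and $h\neq0$ is a multiaffine polynomial in $(x,y)$, homogeneous of degree $j$.

Assume that $\psi$ has this form, and put
$$
M_v=N_{s_v}M=(1-N_{t_{\sigma(v)}})M=s_v\prod_{w\neq v}(s_w+t_{\sigma(w)}).
$$
The polynomials $M_v$ are linearly independent, because $s_v\prod_{w\neq v}t_{\sigma(w)}$ occurs only in $M_v$. We have
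\begin{align*}
\widehat D_{4,\alpha}(\psi\otimes\psi)&=\sum_v\Big(M\,(\partial_{y_{v\alpha}}-\partial_{x_{\sigma(v)\alpha}})h\Big)\otimes(M_v\,h),\\
\widehat D_{5,C}(\psi\otimes\psi)&=\sum_v\sum_{z,z'}C_{zz'}\,(M\,\partial_{z_v}h)\otimes(M_v\,\partial_{z'_v}h),
\end{align*}
where $z_v$ is the $v$-th copy of the variable $z$. By the independence of the $M_v$, each of these sums vanishes if and only if its part with index $v$ vanishes for every $v$.

Let $E=E_{(x,y)}(h)$. For $\eta\in E$ write $\eta_v=(\varphi_v(\eta),\varphi'_v(\eta))\in\R^q\oplus\R^q$ for its components at $x_v$ and $y_v$. By the definition of $E$ and by (E2), the remaining equations \eqref{eq-inf} are equivalent to
\begin{equation}\label{eq-E}
\varphi'_v(\eta)=\varphi_{\sigma(v)}(\eta),\qquad C(\eta_v,\tilde\eta_v)=0\qquad(\eta,\tilde\eta\in E,\ C\in\mathcal C,\ 1\leq v\leq j).
\end{equation}

\smallskip
{\it Step 2: a fixed tensor of order $j$ gives a cycle of length at most $j$.} By the first forms in \eqref{eq-forms}, each space $\varphi_v(E)$ has dimension at most one. By the first equation in \eqref{eq-E}, the map $\eta\mapsto(\varphi_v(\eta))_v$ embeds $E$ into $\bigoplus_v\varphi_v(E)$. By (E3), $\dim E\geq j$. Hence every $\varphi_v(E)$ is a line and the embedding is onto. Choose $\eta\in E$ such that all the vectors $\varphi_v=\varphi_v(\eta)$ are nonzero. Then \eqref{eq-E} gives $A(\varphi_v,\varphi_v)=0$ and $B(\varphi_v,\varphi_{\sigma(v)})=0$. So any orbit of $\sigma$ yields a cycle.

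\smallskip
{\it Step 3: a cycle of length $j$ gives a fixed tensor of order $j$.} Given the cycle $\varphi_1,\dots,\varphi_j$, take $\sigma(v)=v+1$ modulo $j$ and
$$
h=\prod_{v=1}^j\langle\varphi_{v+1},\,y_v+x_{v+1}\rangle .
$$
The factors involve disjoint sets of variables. So $h$ is nonzero, multiaffine and homogeneous of degree $j$. Every $\eta\in E$ has the form $\eta_v=(c_v\varphi_v,\,c_{v+1}\varphi_{v+1})$ with scalars $c_v$. Therefore \eqref{eq-E} holds.

\smallskip
Let $\Theta$ be given by Theorem \ref{thm-gates}, and let $\Phi=\Phi_\Theta$. Steps 2 and 3, together with Theorems \ref{thm-block} and \ref{thm-gates}, prove the equivalence of (i), (ii) and (iii).

Finally, consider an elementary family. Only the operators $D_{5,C}$ that come from the forms \eqref{eq-elem} depend on $\lambda$, and all the other $G_i$ are rational. Such a $D_{5,C}$ equals $D'+D''_\lambda$, where $D'$ is rational and nilpotent, and
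$$
D''_\lambda=\Big(\sum_\beta b_\beta(\lambda)\,\partial_{x_\beta}\Big)\otimes N_s\partial_{y_\alpha}
$$
commutes with $D'$ and has square zero. Hence $\exp(\pm D_{5,C})=\exp(\pm D')(I\pm D''_\lambda)$. Thus all the $G_i$ and $G_i^{-1}$ are affine in $\lambda$ with rational coefficients. The same is then true of $\Theta$, and of $\Phi_\Theta$ once we use a single $\varepsilon$ for all $\lambda\in[0,1]^d$.
\end{proof}

\section{Quantum Channels with Prescribed Failure Sets}

By Theorem \ref{thm-cycles}, it remains to find an elementary family of quadratic systems that has a cycle exactly when $\lambda\in F$. We first describe $F$ by a simple kind of program.

\begin{defi}
A {\it program} is a finite directed graph, with loops and multiple edges allowed, which has two distinguished vertices {\it start} and {\it stop}. Every edge $e$ carries an affine function $g_e:\R^r\to\R$ with rational coefficients, and an affine map $L_e^\lambda:\R^r\to\R^r$ whose coefficients are affine functions of $\lambda$ over $\Q$. The program {\it accepts} $\lambda$ if there is a walk $e_1,\dots,e_\ell$ from start to stop such that the vectors
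$$
z_1=0,\qquad z_{v+1}=L^\lambda_{e_v}(z_v)
$$
satisfy $g_{e_v}(z_v)\geq0$ for $1\leq v\leq\ell$.
\end{defi}

We use Minsky's theorem in the following form (c.f. \cite{HU, Minsky}). Every recursively enumerable set of words over a finite alphabet is the language accepted by a finite automaton with finitely many counters. The automaton reads its input once from left to right, and it may be nondeterministic and make moves that read no letter. The counters start at zero, and each can be increased by one, decreased by one when it is positive, or tested for being zero.

\begin{lem}\label{lem-program}
If $F\subset[0,1]^d$ is an effective union, then there is a program that accepts $\lambda\in[0,1]^d$ if and only if $\lambda\in F$.
\end{lem}

\begin{proof}
A semialgebraic set over $\Q$ can be written effectively as a finite union of sets $\{P=0\}\cap O$, where $P$ is an integer polynomial and $O$ is an open set given by strict polynomial inequalities over $\Q$. The set $O$ is the union of the closed balls with rational center and radius that it contains, and these can be listed by Tarski's theorem. Also $\{P=0\}=\{-P^2\geq0\}$. Hence
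$$
F=\bigcup_{(P_1,P_2)\in\mathcal R}\{P_1\geq0,\ P_2\geq0\}
$$
for a recursively enumerable set $\mathcal R$ of pairs of integer polynomials.

Consider two real registers $u,w$ and the finite alphabet of instructions
$$
u\leftarrow1,\qquad u\leftarrow\lambda_iu,\qquad w\leftarrow w\pm u,\qquad\text{``require $w\geq0$, then $w\leftarrow0$''}.
$$
An integer polynomial is a sum of monomials with coefficients $\pm1$. So from $(P_1,P_2)$ we can compute a word that accumulates $P_1(\lambda)$ in $w$, applies the last instruction, and then does the same for $P_2$. Starting from $u=w=0$, this word meets its requirements if and only if $P_1(\lambda)\geq0$ and $P_2(\lambda)\geq0$.

The words obtained from $\mathcal R$ form a recursively enumerable set. Take an automaton with counters that accepts this set, with one initial and one accepting state, and with each move performing at most one counter operation or reading one letter. Its moves are the edges of the program, and the coordinates of $\R^r$ are the counters together with $u$ and $w$. A move that reads a letter executes that instruction. A zero test on a counter $c$ has $g_e=-c$, a decrease has $g_e=c-1$, and a requirement on $w$ has $g_e=w$. All other edges have $g_e=0$. The accepting walks of the program are exactly the accepting runs of the automaton on words that meet their requirements at $\lambda$.
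\end{proof}

A cycle of a quadratic system has no distinguished beginning, so we must force it to pass through the start of a computation. For this we use a rotation of infinite order, no positive power of which preserves a real line. The device is in the spirit of Kari's use of a map without periodic points to exclude periodic tilings \cite{Kari}.

\begin{prop}\label{prop-system}
Let $F\subset[0,1]^d$ be an effective union and $K\geq1$. There is an elementary family of quadratic systems that has a cycle if and only if $\lambda\in F$, and all of whose cycles have length greater than $K$.
\end{prop}

\begin{proof}
Take the program of Lemma \ref{lem-program}. Add a new start vertex with a loop, and join it to the old one by a path of $K$ edges. On the added edges let $g_e=0$ and $L_e^\lambda=\id$. The accepted set is unchanged, and every accepting walk now has at least $K$ edges. Then add one further edge $\#$ from stop to start, with $g_\#=0$. Let $U$ be the rotation of $\R^2=\C$ by $(3+4i)/5$. This number is not an algebraic integer, so it is not a root of unity. Hence no $U^\ell$ with $\ell\geq1$ has a real eigenvector.

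A vector $\varphi\in\R^q$ will have one block for each edge $e$, of the form
$$
\varphi^e=(h,z,w,c)\in\R\times\R^r\times\R\times\R^2 .
$$
Write $g_e(h,z)$ and $L_e^\lambda(h,z)$ for the linear maps that agree with $g_e(z)$ and $L_e^\lambda(z)$ at $h=1$. The list $\mathcal A$ expresses the homogeneous quadratic equations
\begin{itemize}
\item[(a)] $\varphi^e\otimes\varphi^{e'}=0$ for $e\neq e'$;
\item[(b)] $w^2=h\,g_e(h,z)$ and $\|c\|^2=h^2+\|z\|^2$ in each block $e$.
\end{itemize}
Thus a nonzero solution has exactly one nonzero block. In this block $(h,z)\neq0$, since otherwise (b) would give $w=0$ and $c=0$. Consequently $c\neq0$ as well.

For every ordered pair of edges $e,e'$, write $\varphi^e=(h,z,w,c)$ and $(\varphi')^{e'}=(h',z',w',c')$. The list $\mathcal B_\lambda$ expresses the bilinear equations
\begin{itemize}
\item[(c)] $\varphi^e\otimes(\varphi')^{e'}=0$ if $e'$ does not begin where $e$ ends;
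\item[(d)] $h\,z'=h'\,L_e^\lambda(h,z)$ and $\det(Uc,c')=0$ if $e\neq\#$;
\item[(e)] $c\otimes z'=0$ if $e=\#$.
\end{itemize}
In each scalar equation, the terms that depend on $\lambda$ all contain the same coordinate $h'$ of $\varphi'$. So the family is elementary.

Suppose that there is a cycle of length $\ell$. By (a) and (c), its nonzero blocks form a closed walk. If this walk avoided $\#$, then by (d) its first vector $c$ would be a real eigenvector of $U^\ell$. Hence the walk contains $\#$. By (e), the block following $\#$ has $z=0$, and so $h\neq0$. Follow the walk from there until the next occurrence of $\#$. At each step with $h\neq0$, equation (d) gives $h'\neq0$, since $h'=0$ would force $z'=0$. It then gives $z'/h'=L_e^\lambda(z/h)$. Moreover, $g_e(z/h)=w^2/h^2\geq0$ by (b). This part of the walk is therefore an accepting walk. So $\lambda\in F$ and $\ell>K$.

Conversely, let $e_1,\dots,e_\ell$ be an accepting walk with vectors $z_1,\dots,z_{\ell+1}$, and put $e_{\ell+1}=\#$. Fix a unit vector $c_0\in\R^2$. For $1\leq v\leq\ell+1$, let $\varphi_v$ have the single nonzero block
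$$
\varphi_v^{e_v}=\Big(1,\ z_v,\ \sqrt{g_{e_v}(z_v)},\ \sqrt{1+\|z_v\|^2}\;U^vc_0\Big).
$$
These vectors satisfy (a)--(e), and so they form a cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Given an affine family, let $F_k$ be the set of $\lambda\in[0,1]^d$ for which there exist $x,y$ with $xx^*\neq yy^*$ and $\Phi_\lambda^{\otimes k}(xx^*-yy^*)=0$. The failure set is $\bigcup_kF_k$. By Tarski's theorem, $F_k$ is semialgebraic over the field generated by the real and imaginary parts of the entries of the Choi matrices of the $\Psi_i$. For a rational family, its description can be computed from $k$. This proves the necessity in (i) and (ii).

The sufficiency in (ii), with the additional statements, follows from Proposition \ref{prop-system} and Theorem \ref{thm-cycles}.

For the sufficiency in (i), we store the list of sets in the digits of one real number, as is customary in the theory of computation over the reals \cite{BSS, Michaux}. Let the field be $\Q(\gamma_1,\dots,\gamma_s)$. After subtracting integers we may assume that $\gamma=(\gamma_1,\dots,\gamma_s)\in[0,1]^s$. Let $A_1,A_2,\dots$ be a computable list of all the subsets of $[0,1]^{d+s}$ that are semialgebraic over $\Q$. Clearing denominators, we find a set $\mathcal J$ of positive integers such that
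$$
F=\{\lambda:(\lambda,\gamma)\in A_j\text{ for some }j\in\mathcal J\}.
$$
Let $I_j=\{\omega\in[0,1]:\lfloor4^j\omega\rfloor\equiv1\pmod4\}$, which is a finite union of intervals with rational endpoints. The number $\omega_0=\sum_{j\in\mathcal J}4^{-j}$ lies in $I_j$ if and only if $j\in\mathcal J$. The set
$$
\widetilde F=\bigcup_{j\geq1}A_j\times I_j\subset[0,1]^{d+s+1}
$$
is an effective union that depends only on $d+s$. By (ii), it is the failure set of a rational affine family $\widetilde\Phi$ with the additional properties. Then $\Phi_\lambda=\widetilde\Phi_{(\lambda,\gamma,\omega_0)}$ is an affine family with failure set $F$ and with the same properties. Its dimension depends only on $d+s$ and $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro-main}]
Apply Theorem \ref{main} with $K=1$. For (i), the complement of a closed subset of $[0,1]^d$ is a countable union of rational balls intersected with the cube, so we may use the field $\Q$. For (ii), take $F=\{1/j:j\in\mathcal J\}$, where $\mathcal J$ is a recursively enumerable set of positive integers that is not decidable. For (iii), take the union of the zero sets in $[0,1]$ of all nonzero integer polynomials.
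\end{proof}

\begin{exam}
Let $P_1(c)=c$ and $P_{k+1}(c)=P_k(c)^2+c$. The complement of the Mandelbrot set is $\bigcup_k\{c\in\C:|P_k(c)|^2>4\}$, which is an effective union. Hence there is a rational affine family on $[0,1]^2$ such that $\Phi_\lambda$ is tensor-stable if and only if $(4\lambda_1-2)+i(4\lambda_2-2)$ belongs to the Mandelbrot set.
\end{exam}

\begin{rem}
The families constructed above have real Choi matrices, and they have the same failure sets when they are regarded as channels over real Hilbert spaces. For $\lambda\notin F$ this is clear. For $\lambda\in F$, the loop at the start vertex provides a cycle of odd length $j$. Step 3 in the proof of Theorem \ref{thm-cycles} and Theorem \ref{thm-gates} then give a real rank-one matrix fixed by $\Theta^{\otimes j}$. Since $j$ is odd, the vectors $x_\pm$ in the proof of Theorem \ref{thm-block} can be taken real.
\end{rem}

\begin{rem}
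The joint spectrum condition of Liu and Han holds exactly when the kernel contains no rank-one operator (\cite[Corollary 2.6]{LH}, \cite[Theorem 3.7]{HL}). Every power of every $\Phi_\Theta$ satisfies it. Indeed, for $x,y\neq0$ choose strings $s,t$ with $x_s\neq0$ and $y_t\neq0$ that differ in as few places as possible. For $\Delta=xy^*$, the sum in \eqref{eq-sum} then has the single nonzero term $L_s(x_sy_t^*)$. So this condition detects none of the failures constructed here. Our method does not decide whether there is an algorithm that tests the joint spectrum condition for all tensor powers of a given channel.
\end{rem}

\end{document}
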